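# Approachability in Unknown Games: Reaching the Hindsight Target with Fractional Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor, Perchet and Stoltz (2014) associate with every response function a target set that depends on the opponent's average play. They show that a decision-maker who knows nothing of the game can approach this set at rate $T^{-1/4}$. We reach the same target, under the same assumptions, at rate $\ln(AT)\,T^{-1/3}$, where $A$ is the number of actions. The bound is deterministic, holds at all times, and does not depend on the dimension of the payoffs. The strategy replaces blocks of consecutive rounds by batches made of fractions of rounds. We also show that no exponent larger than $1/3$ is possible in general, even if the game is known and the constants may depend on it arbitrarily.

## 1. Introduction

In the approachability problem of Blackwell (1956), a decision-maker steers her average vector payoff towards a set fixed in advance. Mannor, Perchet and Stoltz (2014), henceforth MPS, consider a version in which the payoff vectors are arbitrary and the target is only determined in hindsight. Their main theorem (Section 5.1 of their article) bounds the distance to this target by a quantity of order $B_{2,\max}\sqrt{\ln A}\;T^{-1/4}$. Here $B_{2,\max}$ is the largest Euclidean norm of a move of the opponent.

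**A faster rate for the same target.** The strategy of MPS restarts a regret minimizer in each block of rounds, and they show that $T^{-1/4}$ is optimal for the benchmark attached to these blocks. The target, however, allows any convex decomposition of the opponent's average play. We choose the decomposition online, holding back small fractions of past rounds to offset later fluctuations. This gives a bound of order $B_{2,\max}\ln(AT)\,T^{-1/3}$ (Theorem 1).

**A matching exponent, even in known games.** For every $\varepsilon>0$ we exhibit one fixed game, with payoffs in $\mathbb R^4$, in which no strategy guarantees a distance below $T^{-1/3-\varepsilon}$ (Theorem 2). The decision-maker may know this game entirely.

**Short literature review.** To our knowledge, $T^{-1/4}$ was the best available rate for this target. Faster rates have been obtained for other aims.

- Bernstein and Shimkin (2015) approach a fixed convex set at rate $T^{-1/2}$ in a known game.
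- AmaniHamedani and Walton (2026) obtain nearly that rate for smooth objectives and constraints, against a worst-case benchmark.
- The closest result is by Marinov, Mohri, Okoroafor, Schneider and Zimmert (2026). It concerns the opportunistic approachability of Bernstein, Mannor and Shimkin (2014). For an action set of dimension $k$, they obtain the rate $k^{1/2}T^{-1/4}$ in polynomial time, and $k^{1/3}T^{-1/3}$ with a possibly exponential running time. Their target ignores how often each move was played, and it does not yield the guarantee of MPS (see Section 3.3).

**Outline.** Section 2 sets up the problem. Section 3 describes and analyzes the strategy, Section 4 proves the lower bound, and Section 5 gives two applications. Two technical lemmas are proved in the appendix.

## 2. Setup, notation, and aim

**Setting.** As in the main theorem of MPS, we work with mixed actions and full monitoring. There are $A\ge2$ actions, and $\Delta$ denotes the simplex of mixed actions. At round $t$ the decision-maker picks $x_t\in\Delta$. The opponent picks $m_t=(m_{t,a})_{a\le A}$ in a bounded convex set $\mathcal K\subset(\mathbb R^d)^A$, which she does not know. She then observes $m_t$. We write

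$$x\odot m=\sum_a x_am_a,\qquad \bar r_T=\frac1T\sum_{t\le T}x_t\odot m_t,\qquad \bar m_T=\frac1T\sum_{t\le T}m_t .$$

**The target.** Let $\mathcal C\subset\mathbb R^d$ be closed and non-empty. Let $\mathrm d_p$ be the $\ell_p$-distance and $\mathcal C_\alpha=\{c:\mathrm d_p(c,\mathcal C)\le\alpha\}$. A response function is an arbitrary map $\Psi:\mathcal K\to\Delta$. MPS define

$$\varphi^\Psi(m)=\sup\ \mathrm d_p\Big(\sum_i\rho_i\,\Psi(m^i)\odot m^i,\ \mathcal C\Big),$$

where the supremum is over all finite convex decompositions $m=\sum_i\rho_im^i$ in $\mathcal K$. The aim is to make $\mathrm d_p\big(\bar r_T,\mathcal C_{\varphi^\Psi(\bar m_T)}\big)$ small.

**Batches.** A *batch* is a non-zero vector of weights $\lambda\in[0,1]^T$. Its mass, mean and discrepancy are

$$|\lambda|=\sum_s\lambda_s,\qquad m^\lambda=\frac1{|\lambda|}\sum_s\lambda_sm_s,\qquad \delta(\lambda)=\sum_s\lambda_s\big(x_s-\Psi(m^\lambda)\big)\odot m_s .$$

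A *grouping* is a finite family $\Lambda$ of batches such that $\sum_{\lambda\in\Lambda}\lambda_s=1$ for every $s\le T$. It provides the convex decomposition $\bar m_T=\sum_\lambda(|\lambda|/T)\,m^\lambda$. Therefore

$$c_T:=\sum_{\lambda\in\Lambda}\frac{|\lambda|}T\,\Psi(m^\lambda)\odot m^\lambda\ \in\ \mathcal C_{\varphi^\Psi(\bar m_T)}\qquad\text{and}\qquad \bar r_T-c_T=\frac1T\sum_{\lambda\in\Lambda}\delta(\lambda).\tag{1}$$

**Scale of the payoffs.** Let $\|m\|_2^2=\sum_a\|m_a\|_2^2$. To treat two normalizations at once, we fix $\nu\in[1,\sqrt A]$ and set

$$\|m\|_{(\nu)}=\max\Big\{\max_a\|m_a\|_2,\ \|m\|_2/\nu\Big\}.$$

For $\nu=1$ this is the Euclidean norm, and for $\nu=\sqrt A$ it is $\max_a\|m_a\|_2$. In all cases $\|(x-x')\odot m\|_2\le2\|m\|_{(\nu)}$ for $x,x'\in\Delta$.

## 3. A strategy by regret minimization in fractional batches

### 3.1 Description and analysis of the strategy

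Following Abernethy, Bartlett and Hazan (2011) and MPS, we project the payoffs on a direction and pass the resulting scalar losses to an auxiliary strategy $\mathcal R$. The difference is that $\mathcal R$ now also forms the batches. It is constructed in Section 3.2.

**Proposition 1.** *Let $n\ge4$ and $L\le n$ be powers of two, and set $J=1+\log_2(n/L)$ and $\gamma=\ln(An)$. There is a deterministic strategy $\mathcal R$ which, at each round $t\le n$, outputs $x_t\in\Delta$, observes an arbitrary $\ell_t\in\mathbb R^A$ with $\|\ell_t\|_\infty\le1$ and $\|\ell_t\|_2\le\nu$, and then releases finitely many batches supported on $\{1,\dots,t\}$, with the following properties.*

*(i) The weights released for any one round sum to at most $1$. The total weight of the observed rounds that has not been released, called the pending weight, never exceeds $JL$, even just before the releases of a round.*

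*(ii) At the end of each round, the batches released so far satisfy*

$$\sum_\lambda\ \max_{x\in\Delta}\sum_s\lambda_s\langle x_s-x,\ell_s\rangle\ \le\ 4JL+32\,\nu\gamma J\,\frac nL .$$

With ordinary blocks of length $L$, the sum in (ii) can be of order $n/\sqrt L$. The improved rate comes from replacing this by $n/L$.

> **Figure 1: a run with horizon $n$ and scale $b>0$.**
>
> *Parameters:* $\Psi$ and $L$. Set $R=2\sqrt{JLn}$ and $\delta_0=0\in\mathbb R^d$.
>
> *For* $t=1,\dots,n$:
> 1. Set $\theta_t=\delta_{t-1}\big/\sqrt{R^2+\|\delta_{t-1}\|_2^2}$.
> 2. Play the mixed action $x_t$ output by $\mathcal R$ and observe $m_t$.
> 3. Give $\mathcal R$ the losses $\ell_{t,a}=\langle\theta_t,m_{t,a}\rangle/b$, and let $\Lambda_t$ be the family of batches it releases.
> 4. Set $\delta_t=\delta_{t-1}+b^{-1}\sum_{\lambda\in\Lambda_t}\delta(\lambda)$.

If $\nu^{1/3}\gamma\le n^{1/3}$, we take for $L$ the smallest power of two that is at least $\nu^{2/3}\gamma n^{1/3}$. Then $L\le n$. If $\nu^{1/3}\gamma>n^{1/3}$, or if $b=0$, a run just plays a fixed action.

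The full strategy proceeds in epochs of lengths $n=4,8,16,\dots$ Each epoch starts with a run of scale $b=0$. Whenever it observes $\|m_t\|_{(\nu)}>b$, the strategy stops the current run without processing round $t$. It sets $b=2\|m_t\|_{(\nu)}$ and starts a new run, with the same $n$, for the rest of the epoch.

**Theorem 1.** *For every response function $\Psi$, every strategy of the opponent and every $T\ge1$, there is a grouping whose point $c_T\in\mathcal C_{\varphi^\Psi(\bar m_T)}$ satisfies*

$$\|\bar r_T-c_T\|_2\ \le\ \zeta(T):=8000\;\nu^{1/3}\,\max_{t\le T}\|m_t\|_{(\nu)}\;\frac{\ln(AT)}{T^{1/3}} .$$

*In particular, take $\nu=1$, let $B_{2,\max}=\sup_{m\in\mathcal K}\|m\|_2$, and let $\kappa_p$ satisfy $\|\cdot\|_p\le\kappa_p\|\cdot\|_2$. Then*

$$\mathrm d_p\big(\bar r_T,\mathcal C_{\varphi^\Psi(\bar m_T)}\big)\le8000\,\kappa_p\,B_{2,\max}\ln(AT)\,T^{-1/3}.$$

**Comments on the result.** The strategy uses no knowledge of $\mathcal K$, of the scale of the payoffs, or of $T$. It requires neither regularity of $\Psi$ nor convexity of $\mathcal C$. We have not optimized the constant.

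MPS state their bound with $B_{2,\max}$, but their proof only needs a bound on $\max_a\|m_a\|_2$. In that normalization, the choice $\nu=\sqrt A$ gives the rate $A^{1/6}\ln(AT)\,T^{-1/3}$.

**Proof.** *Step 1: one run.* Consider the first $t\le n$ rounds of a run, so that $\|m_s\|_{(\nu)}\le b$ throughout. For a batch $\lambda$, put $v_{s,\lambda}=(x_s-\Psi(m^\lambda))\odot m_s/b$. Then $\|v_{s,\lambda}\|_2\le2$.

The function $N(\delta)=\sqrt{R^2+\|\delta\|_2^2}$ is convex, its gradient is $(1/R)$-Lipschitz, and $\theta_{u+1}=\nabla N(\delta_u)$. Since $\|\theta_s\|_2\le1$, the losses $\ell_s$ meet the conditions of Proposition 1. By convexity,

$$\|\delta_t\|_2-R\le N(\delta_t)-N(\delta_0)\le\sum_{u\le t}\ \sum_{\lambda\in\Lambda_u}\ \sum_{s\le u}\lambda_s\langle\theta_{u+1},v_{s,\lambda}\rangle .\tag{2}$$

We have $\langle\theta_s,v_{s,\lambda}\rangle=\langle x_s-\Psi(m^\lambda),\ell_s\rangle$. So if $\theta_{u+1}$ is replaced by $\theta_s$ in (2), the sum is bounded by (ii).

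The cost of this replacement is handled as in online learning with delays (for instance, Quanrud and Khashabi, 2015). It is at most

$$2\sum_{i\le t}\|\theta_{i+1}-\theta_i\|_2\ \sum_{u=i}^t\sum_{\lambda\in\Lambda_u}\sum_{s\le i}\lambda_s\ \le\ \frac{2JL}R\sum_{i\le t}\|\delta_i-\delta_{i-1}\|_2\ \le\ \frac{4JLn}R .$$

Indeed, the inner triple sum is at most the weight pending just before the releases of round $i$, and the total released mass is at most $n$.

We complete the released batches into a grouping by putting all pending weights in one more batch. Its discrepancy has norm at most $2bJL$. Using $J\le2\gamma$ and the choice of $L$, we get

$$\frac1b\Big\|\sum_\lambda\delta(\lambda)\Big\|_2\le4\sqrt{JLn}+32\nu\gamma J\frac nL+6JL\le(8+64)\,\nu^{1/3}\gamma n^{2/3}+24\,\nu^{2/3}\gamma^2n^{1/3}\le96\,\nu^{1/3}\gamma n^{2/3}.$$

If $\nu^{1/3}\gamma>n^{1/3}$, the final bound exceeds $2n$ and holds for any grouping. A run with $b=0$ has zero discrepancy.

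*Step 2: all runs together.* Let $B=\max_{t\le T}\|m_t\|_{(\nu)}$. We join the groupings of all runs, and make each round that triggered a restart a batch of its own. The discrepancy of such a batch has norm at most the new value of $b$.

Within an epoch, the positive values of $b$ at least double and never exceed $2B$, so they sum to at most $4B$. An epoch of length $n$, complete or not, thus contributes at most $388\,B\nu^{1/3}\ln(An)\,n^{2/3}$.

The epochs started by time $T$ have $n\le4T$. Hence $\ln(An)\le3\ln(AT)$ and $\sum n^{2/3}\le6.82\,T^{2/3}$. The claim follows from (1). ∎

### 3.2 Construction of the auxiliary strategy

**Windows and weights.** For each level $j=1,\dots,J$, cut $\{1,\dots,n\}$ into consecutive windows of length $2^{j-1}L$. Such dyadic windows are common in adaptive regret minimization (Daniely, Gonen and Shalev-Shwartz, 2015). Let $I_j$ be the set of rounds observed so far in the current window of level $j$, and let $w_j=2^{-j-1}$.

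Each observed round $s$ starts with weight $q_{s,0}=1$. When its window of level $j$ ends, the strategy chooses

$$q_{s,j}\in[2w_j,4w_j]=[2^{-j},2^{1-j}]$$

and releases the batch $(q_{s,j-1}-q_{s,j})_{s\in I_j}$, unless it is zero. These weights are non-negative, whatever the choices made.

We say that $s$ *waits at level $j$* if $q_{s,j-1}$ has been chosen and $q_{s,j}$ has not. Its pending weight is then $q_{s,j-1}$. The state of the strategy consists of

$$g_j=\sum_{s\text{ waiting at level }j}q_{s,j-1}\,\ell_s\quad(j\le J+1),\qquad Z_j=\Big\{\sum_{s\in I_j}q_s\ell_s:\ q_s\in[2w_j,4w_j]\Big\}\quad(j\le J).$$

Thus $Z_j$ is the set of loss vectors that level $j$ could hand over to level $j+1$. It equals $\{0\}$ when $I_j$ is empty.

**A smoothed distance.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^A$. The next lemma, proved in Appendix A, says that the freedom to choose a weight absorbs the second-order term of a Taylor expansion.

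**Lemma 1.** *Let $n\ge4$, $0<w\le1/4$ and $\sigma=2\nu\sqrt{\ln n}/w$. For a non-empty compact convex set $Z\subset\mathbb R^A$, let $D_Z(y)=2\,\mathbb E\,\mathrm d_\infty(y+\sigma\xi,Z)$. If $\|\ell\|_\infty\le1$ and $\|\ell\|_2\le\nu$, then for all $y$,*

$$D_{Z+[2w,4w]\ell}\,(y+\ell)\ \le\ D_Z(y)+(1-3w)\langle\nabla D_Z(y),\ell\rangle+\frac2n .$$

Write $\sigma_j$ and $D_j$ for the case $w=w_j$, $Z=Z_j$. The function $D_j$ is convex and smooth. By Jensen's inequality, $D_j(y)\ge2\,\mathrm d_\infty(y,Z_j)$.

**The potential.** Let $\pi$ be the uniform mixed action, and let $\min(v)$ be the smallest coordinate of $v\in\mathbb R^A$. For $y=(y_1,\dots,y_J)\in(\mathbb R^A)^J$, with $y_0=0$, define

$$F(y)=\underbrace{\sum_{j=1}^J\min(g_j+y_{j-1}-y_j)+\langle\pi,g_{J+1}+y_J\rangle}_{F_0(y)}\ -\ \sum_{j=1}^JD_j(y_j).$$

Since $\min(v)\le\langle\pi,v\rangle$, a telescoping sum gives

$$F_0(y)\le\Big\langle\pi,\sum_{j\le J+1}g_j\Big\rangle .\tag{3}$$

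The continuous concave function $F$ therefore tends to $-\infty$ at infinity, and it has a maximizer. Finally, put $h_0=0$ and $h_j=1-3w_j$ for $j\ge1$, so that $h_0\le h_1\le\dots\le h_J\le1$.

> **Figure 2: round $t$ of $\mathcal R$.**
> 1. Take a maximizer $y$ of $F$ and output $x_t=\pi-\sum_jh_j\nabla D_j(y_j)$.
> 2. Observe $\ell_t$. Add $\ell_t$ to $g_1$ and add $t$ to every $I_j$.
> 3. If windows end at $t$, they are those of levels $1,\dots,k$ for some $k$. Take a maximizer $y$ of the updated $F$. For each $j\le k$, choose the $q_{s,j}$ so that $\hat y_j=\sum_{s\in I_j}q_{s,j}\ell_s$ is a point of $Z_j$ nearest to $y_j$ in the supremum norm. Release the corresponding batches, update the $g_j$, and empty $I_1,\dots,I_k$.

**Proof of Proposition 1.** *The output is a mixed action.* Fix $v\in\mathbb R^A$ and $\epsilon>0$, and replace each $y_j$ in step 1 by $y_j-\epsilon h_jv$. The argument of the $j$-th minimum changes by $\epsilon(h_j-h_{j-1})v$. The minimum is superadditive and positively homogeneous, so optimality of $y$ gives

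$$0\ \ge\ \epsilon h_J\big(\min(v)-\langle\pi,v\rangle\big)+\epsilon\sum_jh_j\langle\nabla D_j(y_j),v\rangle+o(\epsilon)\ \ge\ \epsilon\big(\min(v)-\langle x_t,v\rangle\big)+o(\epsilon).\tag{4}$$

Thus $\langle x_t,v\rangle\ge\min(v)$ for all $v$. Taking for $v$ the basis vectors and $\pm(1,\dots,1)$ shows that $x_t\in\Delta$.

*Property (i).* The weights released for a round $s$ telescope to $1-q_{s,j}$ for some $j$. Consider the moment just before step 3. At most $L$ rounds wait at level $1$. A round waiting at level $j\in\{2,\dots,J\}$ lies in the first half of the current window of that level. There are at most $2^{j-2}L$ such rounds, each of weight at most $2^{2-j}$. No round waits at level $J+1$ yet. The pending weight is thus at most $JL$, and step 3 only decreases it.

*Property (ii).* We follow the quantity

$$V=\max F+\sum_{\lambda\text{ released}}\min\Big(\sum_s\lambda_s\ell_s\Big).$$

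Let $e_j=2\sigma_j\mathbb E\|\xi\|_\infty$, which is the value of $D_j(0)$ when $I_j$ is empty. Initially $V\ge F(0)=-\sum_je_j$.

For step 2, let $y$ be the maximizer from step 1, and evaluate the updated $F$ at $(y_1+\ell_t,\dots,y_J+\ell_t)$. The arguments of all the minima are unchanged, and the linear term increases by $\langle\pi,\ell_t\rangle$. By Lemma 1, the change in $V$ is at least

$$\langle\pi,\ell_t\rangle-\sum_jh_j\langle\nabla D_j(y_j),\ell_t\rangle-\frac{2J}n=\langle x_t,\ell_t\rangle-\frac{2J}n .$$

In step 3, the batch of level $j\le k$ has loss vector $g_j+\hat y_{j-1}-\hat y_j$, where $\hat y_0=0$. Afterwards $g_1,\dots,g_k$ vanish and $g_{k+1}$ has increased by $\hat y_k$. Evaluate the new $F$ at $(0,\dots,0,y_{k+1},\dots,y_J)$. In terms of the functions in force before step 3, the new value of $V$ is at least the contribution of the earlier batches plus

$$F_0(\hat y_1,\dots,\hat y_k,y_{k+1},\dots,y_J)-\sum_{j>k}D_j(y_j)-\sum_{j\le k}e_j\ \ge\ F(y)-\sum_{j\le k}e_j .$$

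The inequality holds because $F_0$ is $2$-Lipschitz in each $y_j$ for the supremum norm, while $2\|y_j-\hat y_j\|_\infty\le D_j(y_j)$. So $V$ loses at most $e_j$ each time a window of level $j$ ends.

Counting the initialization, $e_j$ is lost at most $2n/(2^{j-1}L)$ times. Moreover, $\mathbb E\|\xi\|_\infty\le\sqrt{2\ln(2A)}$ gives

$$e_j\le2^{j+3}\nu\sqrt{2\ln n\,\ln(2A)}\le2^{j+3}\nu\gamma .$$

At the end of round $t$ we therefore have

$$V\ \ge\ \sum_{s\le t}\langle x_s,\ell_s\rangle-2J-32\,\nu\gamma J\,\frac nL .$$

Let $q_s$ be the pending weight of round $s$ at that time. By (3), $\max F\le\sum_sq_s\langle\pi,\ell_s\rangle$. The sum in (ii) equals $\sum_s(1-q_s)\langle x_s,\ell_s\rangle-V+\max F$, so it is at most

$$\sum_sq_s\langle\pi-x_s,\ell_s\rangle+2J+32\,\nu\gamma J\frac nL\ \le\ 4JL+32\,\nu\gamma J\frac nL .\qquad∎$$

### 3.3 Discussion

**Why does the lower bound for blocks not apply?** In their Section 5.2.1, MPS derive the rate $T^{-1/4}$ from a lower bound on tracking regret. That argument concerns the particular point $c_T$ built from a partition of time fixed in advance. Our weights are chosen after the losses have been seen.

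**What has to be computed?** A run calls $\Psi$ at most $2n/L\le n^{2/3}$ times and never projects onto $\mathcal C$. Theorem 1 assumes exact maximizers and exact Gaussian integrals, but inverse-polynomial accuracy is enough.

To see this, let $y$ maximize $F$ up to an error $\tau$, and let $x$ be given by the formula of step 1. Each $\nabla D_j$ is $(2/\sigma_j)$-Lipschitz, so the computation (4) with $\epsilon=1$ gives $\min(v)-\langle x,v\rangle\le\tau+\|v\|_2^2$ for all $v$. Let $x'$ be the projection of $x$ onto $\Delta$. Taking $v=(x'-x)/2$ yields $\|x-x'\|_2\le2\sqrt\tau$.

Now use such approximate maximizers throughout, and play the projection onto $\Delta$ of a $\sqrt\tau$-accurate estimate of $x$. The additional loss in the analysis of $V$ is at most $2\tau+3\nu\sqrt\tau$ per round. With $\tau=(\nu n)^{-2}$, this adds at most $5$ to (ii).

By (3), the maximizers lie in a box of polynomial size. An unbiased supergradient of $F$ costs one Gaussian sample and one linear program per level. Stochastic gradient ascent thus gives a polynomial-time version of the strategy, given an oracle for $\Psi$. It has the same rate with high probability, though its rounds are more expensive than those of MPS.

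**Link with opportunistic approachability.** The strict target of Marinov et al. (2026) is

$$\mathrm{conv}\big\{\Psi(m)\odot m:\ m\in\mathrm{conv}(m_1,\dots,m_T)\big\}.$$

It contains our point $c_T$, but it drops the requirement that the decomposition average to $\bar m_T$.

The difference is already visible for scalar losses in $[0,1]$, with $\Psi$ a best response. There $c_T\le\min_a\bar m_{T,a}$, so Theorem 1 implies that the regret vanishes. The opportunistic target, in contrast, is all of $[0,1]$ as soon as the vectors $(0,\dots,0)$ and $(1,\dots,1)$ have each appeared once.

## 4. The exponent 1/3 cannot be improved, even in known games

In this section $p=2$, and the letters $n,L,N,h$ receive new meanings. Let $\varphi^\star(m)=\min_{x\in\Delta}\mathrm d_2(x\odot m,\mathcal C)$, and let $x^\star(m)$ be a minimizer. Let $\mathrm{cav}[\varphi^\star]$ be the least concave majorant of $\varphi^\star$ on $\mathcal K$.

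When $\mathcal C$ is convex, convexity of the distance gives $\varphi^{x^\star}\le\mathrm{cav}[\varphi^\star]$. A lower bound for the latter target thus applies to the target of Theorem 1 with $\Psi=x^\star$.

**Theorem 2.** *Let $\mathcal C=(-\infty,0]\times\{0\}^2\times\mathbb R$. For every $\varepsilon>0$ there exist $A$, a compact convex set $\mathcal K\subset(\mathbb R^4)^A$ and $T_0$ with the following property. For every $T\ge T_0$ and every strategy, possibly randomized and depending on $\mathcal K$ and $T$, some sequence $m_1,\dots,m_T\in\mathcal K$ satisfies*

$$\mathbb E\ \mathrm d_2\big(\bar r_T,\ \mathcal C_{\mathrm{cav}[\varphi^\star](\bar m_T)}\big)\ \ge\ T^{-1/3-\varepsilon}.$$

**Comments on the result.** In their Section 5.2.2, MPS mention an abstract strategy with rate $T^{-1/2}$. That rate concerns the distance of $(\bar m_T,\bar r_T)$ to the graph of the target. Theorem 2 shows that it does not carry over to the target evaluated at $\bar m_T$ itself.

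The number of actions grows as $\varepsilon\to0$. We do not determine the best exponent for a given small $A$, nor whether the logarithm in Theorem 1 is needed.

The proof uses a representation of a long ordered set in a fixed dimension, constructed in Appendix B.

**Lemma 2.** *For integers $H,h\ge1$, let $N=100H^5+2$ and $\mu=(80H^2)^{-3h}$. There are unit vectors $\alpha_i\in\mathbb R^N$ and vectors $\beta_i\in\mathbb R^N$ of norm at most $1$, indexed by $2^{Hh}$ consecutive integers, such that*

$$\mathrm{sign}(j-i)\,\langle\beta_i,\alpha_j-\alpha_i\rangle\ge\mu\qquad\text{for all }i\ne j .$$

*In particular, $1-\langle\alpha_i,\alpha_j\rangle\ge\mu^2/2$ for $i\ne j$.*

**Proof of Theorem 2.** Fix $H$ such that $\varepsilon':=15\log_2(80H^2)/H<\varepsilon$. Below, $c$ denotes positive constants that depend only on $H$. For $T\ge8$, set

$$n=\lfloor T^{2/3}\rfloor,\qquad L=\lfloor T^{1/3}\rfloor,\qquad\eta=n^{-1/2},\qquad h=\big\lceil\log_2(2n+1)/H\big\rceil .$$

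Apply Lemma 2 with indices covering $\{-n,\dots,n\}$. Note that $nL\le T$, $L\eta\ge1/2$ and $\mu^5\ge c\,T^{-\varepsilon'}$.

The first two steps involve only the first three payoff coordinates and the cone $\mathcal C^0=(-\infty,0]\times\{0\}^2$. The fourth coordinate is added in Step 3. It is a function of $T$ and of the moves played so far, so it gives the decision-maker no further information.

*Step 1: the moves.* Let $D=2N+1$. Identify the $A=2D$ actions with the vertices of the $\ell_1$-ball of radius $D$ in $\mathbb R^N\times\mathbb R^N\times\mathbb R$. A mixed action has a barycenter $z=(z_1,z_2,z_3)$, and every point of $[-1,1]^D$ is such a barycenter. An affine map from $\mathbb R^D$ to $\mathbb R^3$ defines an element of $(\mathbb R^3)^A$ through its values at the vertices.

Let $\Gamma=\{k\in\mathbb Z^2:\|k\|_\infty\le\sqrt{2n\ln n}\}$. For $k\in\Gamma$, put

$$E_k(z)=2-\langle\alpha_{k_1},z_1\rangle-\langle\alpha_{k_2},z_2\rangle,\qquad S_k(z)=\big(\langle\beta_{k_i},z_i-\alpha_{k_i}\rangle\big)_{i=1,2}.$$

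The *moves* are the zero map and, for $k\in\Gamma$ and $s=\pm1$, the maps

$$G_k(z)=\Big(\frac{\eta\mu}8E_k(z)+\eta\langle k,S_k(z)\rangle,\ -S_k(z)\Big),\qquad W_{k,s}(z)=\Big(1-sz_3-\frac4{\mu^2}E_k(z),\ 0,\ 0\Big).$$

For $v\in\mathbb R^2$ we have

$$\big\langle(1,v),G_k(z)\big\rangle=\frac{\eta\mu}8E_k(z)-\langle v-\eta k,S_k(z)\rangle .\tag{5}$$

Call a set of moves *consistent* if there are signs $s(k)$ such that it contains no $W_{k,-s(k)}$. We claim that

$$\text{for every $m$ in the convex hull of a consistent set, some $x\in\Delta$ satisfies }x\odot m\in\mathcal C^0.\tag{6}$$

Fix $v\in\mathbb R^2$. Let $\eta j$ be a point of $\eta\Gamma$ nearest to $v$, and take $z=(\alpha_{j_1},\alpha_{j_2},s(j))$. Then $G_j(z)=W_{j,s(j)}(z)=0$.

For $k\ne j$ we have $\mu^2/2\le E_k(z)\le4$, so the first coordinate of $W_{k,s}(z)$ is non-positive. If $k_i=j_i$, the $i$-th coordinate of $S_k(z)$ vanishes. If $k_i\ne j_i$, then $v_i-\eta k_i$ has the sign of $j_i-k_i$ and absolute value at least $\eta/2$. Lemma 2 then gives $\langle v-\eta k,S_k(z)\rangle\ge\eta\mu/2$, so (5) is non-positive.

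It follows that $\min_x\langle(1,v),x\odot m\rangle\le0$ for every $v$. If (6) failed, strict separation from the cone $\mathcal C^0$ would give a vector $\theta$ with $\theta_1\ge0$ and $\min_x\langle\theta,x\odot m\rangle>0$. After a small increase of $\theta_1$ and a rescaling, $\theta$ has the form $(1,v)$. This is a contradiction, and (6) is proved.

*Step 2: the opponent.* Let $X_1,\dots,X_n$ be the partial sums of independent uniform vectors in $\{-1,1\}^2$, drawn independently of the decision-maker's randomization. The opponent plays $n$ phases and then fills the remaining rounds with the zero move.

Phase $i$ is empty if $X_i\notin\Gamma$ or if $X_i\in\{X_1,\dots,X_{i-1}\}$. Otherwise let $k=X_i$; the phase lasts at most $L$ rounds. In each of them, let $z$ be the expected barycenter of the decision-maker's next mixed action against the moves played so far, the expectation being over all her randomization.

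- If $E_k(z)>\mu^2/8$, the opponent plays $G_k$.
- Otherwise he plays $W_{k,s}$ with $sz_3\le0$, and the phase ends.

The moves played form a consistent set, and they depend only on the walk.

Let $Y_i\in\mathbb R^3$ be the expected total payoff of phase $i$ given the walk. It is a function of $X_1,\dots,X_i$. A round of the first kind contributes at least $\eta\mu^3/64$ to $\langle(1,\eta X_i),Y_i\rangle$, by (5). A round of the second kind contributes at least $1/2$. Every non-empty phase therefore contributes at least $\mu^3/128$. Let $Y=\sum_iY_i$. As the walk is a martingale,

$$\mathbb E\big\langle(1,\eta X_n),Y\big\rangle=\sum_i\mathbb E\big\langle(1,\eta X_i),Y_i\big\rangle\ \ge\ \frac{\mu^3}{128}\ \mathbb E[\text{number of non-empty phases}].\tag{7}$$

The walk is back at its starting point after $r$ steps with probability at most $1/(r+1)$. The number $P$ of ordered pairs $(i,i')$ with $X_i=X_{i'}$ thus satisfies $\mathbb EP\le2n(1+\ln n)$. By the Cauchy–Schwarz inequality, the walk visits at least $n^2/P$ distinct points. By Hoeffding's inequality, $\mathbb P(X_i\notin\Gamma)\le4/n$. With Jensen's inequality, the last expectation in (7) is at least $n/(2+2\ln n)-4$.

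On the other hand, $\langle(1,v),Y\rangle\le\|(1,v)\|_2\,\mathrm d_2(Y,\mathcal C^0)$ for all $v$, and $\mathbb E\|(1,\eta X_n)\|_2\le\sqrt3$. For large $T$, some realization of the walk therefore has

$$\mathrm d_2(Y,\mathcal C^0)\ge c\,\mu^3n/\ln n .$$

We fix the corresponding sequence of moves.

The largest norm of the payoff of an action under a move is at most $c^{-1}\mu^{-2}\sqrt{\ln n}$. We divide all moves by this largest norm, which preserves (6). The argument above applies to the rescaled moves, and Jensen's inequality gives

$$\mathbb E\,\mathrm d_2(\bar r_T,\mathcal C)\ \ge\ c\,\mu^5\,T^{-1/3}(\ln T)^{-3/2}\ \ge\ c\,T^{-1/3-\varepsilon'}(\ln T)^{-3/2}.\tag{8}$$

*Step 3: a single known game.* It remains to define $\mathcal K$ so that the target is close to $\mathcal C$ along every consistent sequence. We record the history in the fourth coordinate by means of nested intervals, as in the classical proof that thresholds cannot be learned online (see Littlestone, 1988).

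For each $T\ge8$, number the moves $0,\dots,M-1$ and let $Q=2TM+1$. For a word $\omega=(\omega_1,\dots,\omega_t)$ of moves with $1\le t\le T$, let $u(\omega)=\sum_s\omega_sQ^{-s}$.

Define $m(T,\omega)\in(\mathbb R^4)^A$ as follows. Its first three payoff coordinates are those of the rescaled move $\omega_t$. Its fourth coordinate is zero except at the first five actions, where it equals

$$(\tau_1,\dots,\tau_5)=\big(Q^{2(t-T)},\ \ Q^{2(t-T)}u(\omega),\ \ Q^{2(t-T)}u(\omega)^2,\ \ T^{-1},\ \ T^{-2}\big).$$

Let $\mathcal K$ be the closed convex hull of all these points, over all $T$ and $\omega$. It is compact and depends only on $H$.

Now let $\omega$ be the word of length $T$ selected in Step 2. The opponent plays $m_t=m(T,(\omega_1,\dots,\omega_t))$. Consider the following affine function on $\mathcal K$:

$$f(m)=4Q^{2T}\big(u(\omega)^2\tau_1-2u(\omega)\tau_2+\tau_3\big)+4T^4\big(\tau_5-2\tau_4/T+1/T^2\big).$$

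Both terms are non-negative at every point $m(T',\omega')$. If $T'\ne T$, the second term equals $4T^4(1/T'-1/T)^2\ge1$. If $T'=T$ and $\omega'$ has length $t$, then

$$f\big(m(T,\omega')\big)=4\,\big(Q^tu(\omega)-Q^tu(\omega')\big)^2 .$$

The quantity being squared is an integer plus a number in $[0,1/(2T)]$. The integer vanishes exactly when $\omega'$ is a prefix of $\omega$. Hence $0\le f\le T^{-2}$ at $m_1,\dots,m_T$, while $f\ge1$ at all other points $m(T',\omega')$.

Write a convex combination of these points as $m=(1-\rho)m'+\rho m''$, where $m'$ is in the convex hull of $m_1,\dots,m_T$ and $m''$ is in the convex hull of the others. Then $\rho\le f(m)$. The mixed action given by (6) for $m'$ satisfies $\mathrm d_2(x\odot m,\mathcal C)\le\rho$, because $\mathcal C$ is a cone and rescaled payoffs have norm at most $1$.

By continuity, $\varphi^\star\le f$ on all of $\mathcal K$. As $f$ is affine,

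$$\mathrm{cav}[\varphi^\star](\bar m_T)\le f(\bar m_T)\le T^{-2}.$$

Since $\mathrm d_2(r,\mathcal C_\alpha)\ge\mathrm d_2(r,\mathcal C)-\alpha$ and $\varepsilon'<\varepsilon$, the theorem follows from (8). (We may assume $\varepsilon<1$, so that $T^{-2}$ is negligible.) ∎

## 5. Applications

The two applications in Section 6 of MPS use their main theorem only through the point $c_T$. Their rates therefore improve from $T^{-1/4}$ to $\zeta(T)$, with unchanged benchmarks.

**Corollary 1.** *The strategy of Theorem 1 has the following guarantees for all $T$.*

*(a) Global costs. If $\Phi:\mathbb R^d\to\mathbb R$ is $K$-Lipschitz for the Euclidean norm, then*

$$\Phi(\bar r_T)\le\sup\ \Phi\Big(\sum_i\rho_i\,\Psi(m^i)\odot m^i\Big)+K\zeta(T),$$

*where the supremum is over the convex decompositions of $\bar m_T$ in $\mathcal K$.*

*(b) Sample path constraints. Let $U$ be a linear map and $\mathcal S$ a convex set such that $U(\Psi(m)\odot m)\in\mathcal S$ for all $m\in\mathcal K$. Then, simultaneously with (a),*

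$$\mathrm d_2(U\bar r_T,\mathcal S)\le\|U\|_{\mathrm{op}}\,\zeta(T).$$

**Proof.** By (1), $c_T$ is one of the points in the supremum of (a). By convexity, $Uc_T\in\mathcal S$. Both claims then follow from $\|\bar r_T-c_T\|_2\le\zeta(T)$. ∎

## Appendix A. Proof of Lemma 1

Gaussian smoothing of potentials is studied by Abernethy et al. (2014). The likelihood-ratio estimate below is the usual one for the Gaussian mechanism of differential privacy; see Abernethy et al. (2019) for its role in online learning.

Assume $\ell\ne0$, the other case being trivial. Write $\sigma\xi=\xi'+G\ell$, where $\xi'$ is orthogonal to $\ell$ and independent of $G\sim\mathcal N(0,s^2)$. Here $s=\sigma/\|\ell\|_2\ge2\sqrt{\ln n}/w\ge8$.

*A change of measure.* The ratio of the density of $G+1$ to that of $G$, evaluated at $G+1$, equals $\exp\big((2G+1)/(2s^2)\big)$. It exceeds $1+w$ only if

$$\frac Gs>s\ln(1+w)-\frac1{2s}\ \ge\ \frac74\sqrt{\ln n}-\frac1{16}\ \ge\ \sqrt{2\ln n}.$$

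This event has probability at most $1/(2n)$. For every measurable $\chi:\mathbb R\to[0,2]$ we thus have the first inequality below, and the second follows by symmetry:

$$\mathbb E\chi(G+1)\le(1+w)\,\mathbb E\chi(G)+\frac1n,\qquad\mathbb E\chi(G)\le(1+w)\,\mathbb E\chi(G+1)+\frac1n .\tag{9}$$

*Reduction to one variable.* Let $f(u)=2\,\mathrm d_\infty(y+\xi'+u\ell,Z)$. For each $\xi'$, this function is convex and $2$-Lipschitz. We have

$$D_Z(y)=\mathbb Ef(G),\qquad\langle\nabla D_Z(y),\ell\rangle=\mathbb Ef'(G),\qquad D_{Z+[2w,4w]\ell}(y+\ell)=\mathbb E\min_{1-4w\le u\le1-2w}f(G+u).$$

Let $u^*$ attain this minimum. Almost everywhere, $f'(G+u)$ is non-positive on $(1-4w,u^*)$ and non-negative on $(u^*,1-2w)$. Writing $(f')^\pm$ for the positive and negative parts of $f'$, we obtain

$$\begin{aligned}f(G+u^*)-f(G)&=\int_0^{1-4w}(f')^+(G+u)\,\mathrm du-\int_0^{1-2w}(f')^-(G+u)\,\mathrm du\\&\le(1-4w)\,(f')^+(G+1)-(1-2w)\,(f')^-(G+1).\end{aligned}$$

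The inequality holds because $(f')^+$ is non-decreasing and $(f')^-$ is non-increasing.

Condition on $\xi'$. Apply the first inequality of (9) to $(f')^+$ and the second to $(f')^-$. Since

$$(1-4w)(1+w)\le1-3w\le\frac{1-2w}{1+w},$$

we get $\mathbb E[f(G+u^*)-f(G)]\le(1-3w)\,\mathbb Ef'(G)+2/n$, as claimed. ∎

## Appendix B. Proof of Lemma 2

It is known that an ordered set can be represented with an inverse-logarithmic margin (Forster, Schmitt and Simon, 2001). We first give a low-dimensional version of this fact. We then superpose copies of it at decreasing scales, in the spirit of Assouad-type embeddings (Naor and Neiman, 2012). Put $N_0=100H^5$ and $\kappa=1/(80H^2)$.

*One scale.* Attach an independent uniform vector $e_v\in\{\pm N_0^{-1/2}\}^{N_0}$ to each non-empty binary word $v$ of length at most $H$. By Hoeffding's inequality, the probability that $|\langle e_v,e_{v'}\rangle|>1/(4H^2)$ for some $v\ne v'$ is at most $2^{2H+2}\exp(-100H/32)<1$. Fix a realization where this does not happen.

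Identify $i\in\{0,\dots,2^H-1\}$ with its binary expansion of length $H$. For a word $v$, let $\tilde v$ be $v$ with its last bit flipped. Define

$$a_i=\frac1H\sum_{v\text{ prefix of }i}e_v,\qquad b_i=\frac1H\sum_{v\text{ prefix of }i}\pm\,e_{\tilde v},$$

with the sign $+$ when $\tilde v$ ends in $1$. These vectors have norm at most $1$.

If $j\ne i$, exactly one of the words $\tilde v$ is a prefix of $j$, and it carries the sign of $j-i$. If $j=i$, none is. Hence $|H^2\langle b_i,a_j\rangle-\mathrm{sign}(j-i)|\le1/4$ for all $i,j$, and

$$\mathrm{sign}(j-i)\,\langle b_i,a_j-a_i\rangle\ge\frac1{2H^2}=40\kappa\qquad(i\ne j).\tag{10}$$

*Several scales.* Now consider words over the alphabet $\{0,\dots,2^H-1\}$. Start from $\alpha_\emptyset=\beta_\emptyset=0$ in $\mathbb R^{N_0+1}$. For a word $v$ of length $r-1<h$, choose a linear isometry $U_v:\mathbb R^{N_0}\to\mathbb R^{N_0+1}$ whose range is orthogonal to $\beta_v$, and set

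$$\alpha_{vi}=\alpha_v+\kappa^rU_va_i,\qquad\beta_{vi}=\beta_v+\kappa^rU_vb_i .$$

All these vectors have norm at most $2\kappa\le1$.

Take distinct words $u,u'$ of length $h$. Let $v$ be their longest common prefix, of length $r-1$, and let $i$ and $j$ be their respective next letters. The difference $\alpha_{u'}-\alpha_u$ consists of the term $\kappa^rU_v(a_j-a_i)$ and, for each $r'>r$, of two terms of the form $\pm\kappa^{r'}U_{v'}a_k$, where $v'$ extends $v$.

We have $\|\beta_u-\beta_v-\kappa^rU_vb_i\|_2\le2\kappa^{r+1}$. So the inner product of $\beta_u$ with the first term equals $\kappa^{2r}\langle b_i,a_j-a_i\rangle$, up to an error of at most $4\kappa^{2r+1}$.

For the other terms, orthogonality gives

$$|\langle\beta_u,U_{v'}a_k\rangle|=|\langle\beta_u-\beta_{v'},U_{v'}a_k\rangle|\le4\kappa^r .$$

Together they contribute at most $16\kappa^{2r+1}$ in absolute value. By (10),

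$$\mathrm{sign}(j-i)\,\langle\beta_u,\alpha_{u'}-\alpha_u\rangle\ge20\kappa^{2r+1}\ge\kappa^{3h}=\mu .$$

Order the words of length $h$ lexicographically. Append one coordinate, chosen so that each $\alpha_u$ becomes a unit vector and equal to $0$ for each $\beta_u$. This proves the first claim. It implies $\|\alpha_j-\alpha_i\|_2\ge\mu$ for distinct indices, which is the second. ∎
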